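# Sharp learning curves for distributions with $L$-Lipschitz scores along the Ornstein–Uhlenbeck process, for integer $L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent samples are needed to learn a distribution $\mu$ on $\mathbb R^d$ that satisfies two assumptions:

1. Every distribution along the Ornstein–Uhlenbeck process started from $\mu$ has an $L$-Lipschitz score.
2. The norm of $X\sim\mu$ is $O(\sqrt d)$-sub-Gaussian.

For constant $L$, He, Lei, Shao and Zhang (2025) showed that such a distribution can be sampled with polynomially many queries to its potential. Assumption (1) comes from generative modelling, however, where only samples are available.

For every fixed integer $L\ge1$ and every fixed $\alpha\in(0,1)$, we determine the minimax error from $\exp(d^\alpha)$ samples up to a factor $d^{o(1)}$. With $\theta=(L+1)(1-\alpha)$, it is
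$$d^{\frac12\min\{1,\ \theta,\ 3\theta-2\alpha\}}\ \text{ in Wasserstein-1 distance},\qquad d^{\frac12\min\{0,\ 2\theta-\alpha\}}\ \text{ in total variation}.$$
In particular, any fixed total variation error below $1/2$ costs $\exp\big(d^{\frac{2L+2}{2L+3}+o(1)}\big)$ samples. With $\exp\big(d^{\frac L{L+1}}\big)$ samples, no estimator beats the trivial Wasserstein error $\sqrt d$ by a power of $d$. The upper bounds hold for every real $L\ge1$ and are information-theoretic.

## 1 Introduction

We consider the problem of learning a distribution $\mu$ on $\mathbb R^d$ from independent samples. Let $p_t$ be the density at time $t$ of the Ornstein–Uhlenbeck (OU) process
$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0\sim\mu.$$
Many analyses of diffusion models, such as [CCL+23, CLL23], use the following condition.

**Assumption 1.** The score $\nabla\log p_t$ is $L$-Lipschitz for every $t\ge0$.

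When the potential of $\mu$ can be queried, this condition makes an exponential difference. Smoothness at time $0$ and a second moment bound leave the query complexity of sampling exponential in $d$ [HZ25]. Under Assumption 1 with constant $L$, Huang et al. [HZD+24] obtained a quasi-polynomial bound, and He, Lei, Shao and Zhang [HLSZ25] a polynomial one. The latter paper also proves Poincaré and modified log-Sobolev inequalities with polynomial constants under a sub-Gaussian bound on the norm. We state that bound at the usual scale, where an average coordinate has size $O(1)$.

**Assumption 2.** $\mathbb E_\mu\exp\big(|X|^2/(Md)\big)\le e$ for a constant $M\ge2$.

A diffusion model has no access to the potential and must be trained on samples. The classical statistical theory fixes $d$ and lets the sample size $n$ grow. It gives rates of the form $n^{-c/d}$ [OAS23, WWY24], which are informative only when $n$ is exponential in $d$. Further structure, such as a Barron-type log-density, avoids this [CL24]. The recent work [LDS26] treats growing dimension for a curvature-bounded class whose hard instances are low-degree perturbations of a Gaussian. There, constant error requires $\log n=\Theta(d^{1/2}\log d)$ in total variation and $\log n=\Theta(d^{1/3}\log d)$ in Wasserstein distance.

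Assumption 1 permits much more than such perturbations. It allows a bounded amount of non-log-concavity at each of $\Theta(\log d)$ noise scales, and these effects can compound. This leads to the statistical counterpart of the question studied in [HLSZ25]:

> *Exactly how much does Assumption 1 help when $\mu$ must be learned from samples?*

For integer $L$ we answer this at every sample size $\exp(d^\alpha)$ with $0<\alpha<1$.

### 1.1 Main results

Let $\mathcal C$ be the class of distributions on $\mathbb R^d$ satisfying Assumptions 1 and 2. For $\mathrm{dist}\in\{\mathsf{TV},W_1\}$ define
$$\mathcal R_{\mathrm{dist}}(n)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal C}\ \mathbb E\,\mathrm{dist}(\hat\mu,\mu).$$
The infimum is over all randomized procedures that map $n$ samples to a distribution, so it covers every way of training a generative model.

**Theorem 1.** *Fix an integer $L\ge1$, a constant $M\ge2$ and $\alpha\in(0,1)$. Let $n=\lceil\exp(d^\alpha)\rceil$ and $\theta=(L+1)(1-\alpha)$. As $d\to\infty$,*
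$$\mathcal R_{W_1}(n)^2=d^{\min\{1,\ \theta,\ 3\theta-2\alpha\}+o(1)},\qquad \mathcal R_{\mathsf{TV}}(n)^2=d^{\min\{0,\ 2\theta-\alpha\}+o(1)}.$$
*If $2\theta>\alpha$, then $\mathcal R_{\mathsf{TV}}(n)\ge\frac12-o(1)$. The upper bounds hold for every real $L\ge1$.*

As $\alpha$ increases, the learning curve passes four thresholds.

| Value of $\alpha$ | Behaviour above this value |
|---|---|
| $\frac{L}{L+1}$ | The $W_1$ error is polynomially smaller than $\sqrt d$. |
| $\frac{L+1}{L+2}$ | The exponent of the squared $W_1$ error changes from $\theta$ to $3\theta-2\alpha$. |
| $\frac{3L+3}{3L+5}$ | The $W_1$ error tends to zero. |
| $\frac{2L+2}{2L+3}$ | The total variation error tends to zero. |

Since the risk is non-increasing in $n$, we obtain the sample complexity at constant accuracy.

**Corollary 2.** *Fix an integer $L\ge1$, $M\ge2$ and $\varepsilon\in(0,\frac12)$. The number of samples needed to learn $\mathcal C$ with expected error $\varepsilon$ is $\exp\big(d^{\frac{2L+2}{2L+3}+o(1)}\big)$ in total variation and $\exp\big(d^{\frac{3L+3}{3L+5}+o(1)}\big)$ in $W_1$.*

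Queries and samples therefore have very different power on $\mathcal C$. Polynomially many queries give an accurate sampler [HLSZ25], whereas $\exp(d^{L/(L+1)})$ samples leave a Wasserstein error of $d^{1/2-o(1)}$.

Our estimator is not computationally efficient. For non-integer $L$ we prove the lower bounds only with $\lfloor L\rfloor$ in place of $L$.

### 1.2 Technical overview

**The probability flow expands few directions.** Let $h\approx\log n$. Run the OU process to the time $T$ with $e^{2T}\approx d/h$. Then $p_T$ is essentially a mixture of $e^{O(h)}$ Gaussians. The probability flow, or Kim–Milman map [KM12], sends $p_T$ to $\mu$. Its squared Lipschitz constant is at most $\Theta\approx(d/h)^{L+1}$, the same kind of exponential integral that governs the bounds of [HLSZ25]. We show that the squared Frobenius norm of its Jacobian is on average only $O(h\Theta)$, rather than $d\Theta$. Its Hermite coefficients of degree below $h$ therefore determine $\mu$ up to squared Wasserstein error $O(\Theta)$.

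**An invariant cone.** To go further we record these coefficients at all times. If two distributions have the same record, the difference of their scores consists of high frequencies and decays at rate $h/\Theta$. The proof adapts the ideas of determining modes and invariant cones from dissipative PDE [FP67, MS88]. Related uses of Gaussian smoothing and localization, for spectra and for low-degree approximation, appear in [KP23, CGMV26].

**Hard distributions.** The lower bound must realize the full expansion $\Theta$ while keeping the Hessian bound $L$ at every point and every time. We chain three components.

- An *amplifier* stretches a signal at the largest rate that Assumption 1 permits. It is a critical Curie–Weiss-type model whose spin approximates a polynomial of degree $L+1$. This is where integrality is used. A periodic factor makes the signal invisible at larger noise levels, much as in continuous LWE [BRST21].
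- An *embedding* folds the stretched signal back into a small region, as in Shannon's analog codes [Sha49]. It is a random projection of a torus (compare [BW09]).
- A *carrier* writes the signal into observed coordinates with very small curvature.

Successive amplifiers act at disjoint noise scales. At the end of the chain we attach a random function of the original signal, which the samples do not determine.

### 1.3 Organization

Section 2 contains preliminaries and Section 3 proves the upper bounds. Section 4 describes the three components, and Section 5 assembles them to prove the lower bounds. The amplifier is constructed in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $K=L+1$ and $\ell=\lceil\log d\rceil$, and we assume that $d$ is large. Implicit constants may depend on $L,M,\alpha$ and on the constants $\tau,J$ of Section 5. The notation $\widetilde O$ hides powers of $\ell$. The letter $\zeta$ denotes a quantity that is $O(d^{-C})$ for every $C$, uniformly in all other variables. It may change from line to line.

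The density of $\mathcal N(0,tI)$ is $\gamma_t$. We write $\|D^jF\|$ for the supremum of the operator norm of the $j$-th derivative of $F$. For a scalar function $f(u,y)$, we regard $D^2f$ as a quadratic form in increments $\dot u,\dot y$. We fix a smooth non-increasing function $\chi_0$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Gaussian concentration and Dudley's inequality are used as in [Ver18].

### 2.2 The Ornstein–Uhlenbeck process

Let $S_t=\nabla\log p_t$ and $s=1/(e^{2t}-1)$. Differentiating the Gaussian kernel gives
$$I+\nabla S_t(y)=s(1+s)\operatorname{Cov}(X_0\mid X_t=y)-sI.\tag{1}$$

Suppose $\mu\in\mathcal C$. Since $\mathbb ES_t(X_t)=0$, we have $|S_t(y)|\lesssim|y|+\sqrt d$. The conditional laws in (1) are exponential tilts of one another. Their covariances are uniformly bounded, so they are uniformly sub-Gaussian. The derivatives of $\log p_t$ of order $j\ge3$ are scaled cumulants of these laws, and hence have entries $O_j((K+s)^{j/2})$. These bounds justify the differentiations and integrations by parts below for $t>0$.

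The Fokker–Planck equation reads
$$\partial_t\log p_t=\nabla\!\cdot S_t+|S_t|^2+\langle y,S_t\rangle+d.\tag{2}$$
Equivalently, $p_t$ is transported by the $K$-Lipschitz velocity field $v_t(y)=-y-S_t(y)$. Let $\mathcal L_t=\Delta+S_t\cdot\nabla$. If $S_t'$ is the score of a second distribution and $u_t=S_t-S_t'$, the gradient of (2) gives
$$(\partial_t+v_t\!\cdot\!\nabla)S_t=\mathcal L_tS_t+S_t,\qquad(\partial_t+v_t\!\cdot\!\nabla)u_t=\mathcal L_tu_t+(I+2\nabla S_t')u_t.\tag{3}$$

### 2.3 Gaussian convolutions

After rescaling space and time, Assumption 1 becomes
$$-\frac L{1+t}I\preceq\nabla^2\log(\mu*\gamma_t)\preceq\frac L{1+t}I\qquad\text{for all }t\ge0.\tag{4}$$

Let $f(u,y)>0$, where $u$ ranges over a convex set, and let $\bar f=\int f\,\mathrm du$. We use two standard facts.

- If $D^2\log f\le\dot y^{\top}A\dot y$, then $\nabla^2\log\bar f\preceq A$. This is Prékopa's theorem [Pre73].
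- If $\nabla_y^2\log f\succeq-A$ for each $u$, then $\nabla^2\log\bar f\succeq-A$. This follows from Hölder's inequality.

If $f=(1+\zeta)f'$ pointwise, then
$$\nabla^2\log(f*\gamma_t)+\tfrac1tI\preceq(1+\zeta)\big(\nabla^2\log(f'*\gamma_t)+\tfrac1tI\big).\tag{5}$$
Indeed, the two matrices are $t^{-2}$ times the covariances of two posteriors whose density ratio is $1+\zeta$.

Finally, let $\mathsf T_R(a\mid c)$ be the density of $\mathcal N(c,1)$ conditioned on $[-R,R]$. Its logarithm is $-a^2/2+ac-\log Z(c)$ with $0\le(\log Z)''\le1$. Hence
$$D^2\log\mathsf T_R\le2\dot c^2-\tfrac12\dot a^2,\qquad|\partial_c\log\mathsf T_R|\le2R,\qquad\partial_c^2\log\mathsf T_R\ge-1.\tag{6}$$

## 3 The upper bound

In this section $L\ge1$ is real. Set
$$h=\lceil d^\alpha/\ell^2\rceil,\qquad t_0=e^{-h},\qquad e^{2T}=d\ell^2/h,\qquad\Theta=e^{2KT}=d^{\theta+o(1)}.$$
For $\mu\in\mathcal C$ and $t\in[t_0,T]$, let $\Psi_t$ solve $\partial_t\Psi_t=v_t\circ\Psi_t$ with $\Psi_T=\mathrm{id}$. It pushes $p_T$ forward to $p_t$. Grönwall's inequality gives $\|D\Psi_t\|^2\le\Theta$ and $|\Psi_t(y)|\le d^{O(1)}(1+|y|)$. We write $\|\cdot\|_2$ for the $L^2(p_T)$ norm, with the Frobenius norm on matrices.

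### 3.1 The Jacobian of the probability flow

**Lemma 3.** *For every $t\in[t_0,T]$, we have $\|\nabla\Psi_t\|_2^2\lesssim h\Theta$.*

*Proof.* Let $A_t=(I+\nabla S_t)\circ\Psi_t$, and let $A_t^+$ be its positive part. By Assumption 1 and (1),
$$A_t^+\preceq KI,\qquad\mathbb E\operatorname{tr}A_t^+\le\min\{Kd,\ s(1+s)Md\}\lesssim de^{-2t}.$$
The matrix $G_t=\nabla\Psi_t\nabla\Psi_t^\top$ satisfies $-\partial_tG_t=A_tG_t+G_tA_t$ and $G_T=I$.

Let $\phi(x)=(x-1)_+^2/x$. This function is $C^1$ on $(0,\infty)$. It satisfies $0\le x\phi'(x)\le\phi(x)+2$ and $x\le\phi(x)+2$. Therefore
$$-\partial_t\operatorname{tr}\phi(G_t)=2\operatorname{tr}\big(A_tG_t\phi'(G_t)\big)\le2K\operatorname{tr}\phi(G_t)+4\operatorname{tr}A_t^+.$$
Since $\phi(1)=0$, integration gives
$$\mathbb E\operatorname{tr}G_t\lesssim d+d\int_0^Te^{2Kr-2r}\,\mathrm dr\lesssim d\,\Theta e^{-2T}\le h\Theta.\qquad\square$$

### 3.2 The partition of the class

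Let $\sigma^2=1-e^{-2T}\ge\frac12$. By Assumption 2, $\mu(|X|^2>d\ell^2)=\zeta$. So $p_T$ is within total variation $\zeta$ of a mixture of Gaussians $\mathcal N(c,\sigma^2I)$ with $|c|^2\le h$.

Draw $N_0=\lceil e^{4h}\rceil$ centres from the mixing measure. By Cauchy–Schwarz with respect to $\gamma_{\sigma^2}$, the empirical mixture has expected $L^1$ error at most $(e^{h/\sigma^2}/N_0)^{1/2}\le e^{-h}$. Fix a good draw and round its centres to $e^{-h}\mathbb Z^d$. We obtain
$$\rho=\frac1{N_0}\sum_i\mathcal N(c_i,\sigma^2I),\qquad\mathsf{TV}(\rho,p_T)=\zeta,$$
where $\rho$ belongs to a fixed family of $\exp(e^{O(h)})$ mixtures. If a function is bounded by $d^{O(1)}(1+|y|)^{O(1)}$, its integrals against $\rho$ and $p_T$ differ by $\zeta$, again by Cauchy–Schwarz.

For $F:\mathbb R^d\to\mathbb R^d$, let $\Pi F$ list the orthonormal Hermite coefficients of degree less than $h$ of all the maps $N_0^{-1/2}F(c_i+\sigma\,\cdot)$. This vector has dimension $e^{O(h\ell)}$. If $|F(0)|$ and $\|DF\|$ are at most $d^{O(1)}$, Parseval's identity in each component gives
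$$|\Pi F|^2-\zeta\le\|F\|_2^2\le|\Pi F|^2+\frac1h\|\nabla F\|_2^2+\zeta.\tag{7}$$

The curve $t\mapsto\Pi\,\partial_t\Psi_t$ is bounded by $d^{O(1)}$. By (3) and the derivative bounds of Section 2.2, it is $e^{O(h)}$-Lipschitz on $[t_0,T]$. We can thus specify it to accuracy $e^{-h}$ by rounding its values on a grid of $e^{O(h)}$ times.

We put two distributions in the same *cell* if they have the same $\rho$ and the same rounded values. There are $\exp(e^{O(h\ell)})$ cells.

### 3.3 The diameter of a cell

**Lemma 4.** *If $\mu$ and $\mu'$ lie in the same cell, then*
$$W_1(\mu,\mu')^2\lesssim\min\{\Theta,\ \Theta^3/h^2\},\qquad\mathsf{TV}(\mu,\mu')^2\lesssim\Theta^2/h.$$

*Proof.* By (2), $\|\partial_tp_t\|_{L^1}\lesssim d$. Hence $p_{t_0}$ is within $\zeta$ of $\mu$ in both distances, and it suffices to compare $p_{t_0}$ with $p_{t_0}'$.

Let $\Delta_t=\Psi_t-\Psi_t'$ and $\delta_t=\|\Delta_t\|_2^2$. By the definition of a cell, $|\Pi\,\partial_t\Delta_t|=\zeta$, and therefore $|\Pi\Delta_t|=\zeta$. Since $\mathsf{TV}(p_T,p_T')=\zeta$, inequality (7) and Lemma 3 give
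$$W_1(p_{t_0},p_{t_0}')^2\le\delta_{t_0}+\zeta\lesssim\Theta.$$
This proves the lemma when $\lambda:=h/\Theta$ is less than $12K^2$. Assume from now on that $\lambda\ge12K^2$.

Put $I_t=\int|u_t|^2p_t$ and $\mathcal E_t=\int\|\nabla u_t\|_F^2\,p_t$. We have
$$\partial_t\Delta_t=-u_t\circ\Psi_t+(v_t'\circ\Psi_t-v_t'\circ\Psi_t'),\tag{8}$$
and the bracket is at most $K|\Delta_t|$ in norm. Thus $|\Pi(u_t\circ\Psi_t)|\le K\sqrt{\delta_t}+\zeta$.

We can bound $\|\nabla(u_t\circ\Psi_t)\|_2^2$ either by $\Theta\mathcal E_t$ or by $4L^2\|\nabla\Psi_t\|_2^2$. So (7) and Lemma 3 yield
$$I_t\le K^2\delta_t+\min\{\mathcal E_t/\lambda,\ C\Theta\}+\zeta.\tag{9}$$
From (3) and (8),
$$\partial_tI_t\le-2\mathcal E_t+4KI_t,\qquad-\partial_t\delta_t\le I_t+3K\delta_t.$$
Combining these with (9), the quantity $Z_t=I_t-4K^2\delta_t$ satisfies
$$\partial_tZ_t\le(-2\lambda+4K+4K^2)I_t+(2\lambda K^2+12K^3)\delta_t+\zeta\le-\lambda Z_t+\zeta.$$
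Consequently
$$\sqrt{I_t}\le2K\sqrt{\delta_t}+\sqrt{I_{t_0}}\,e^{-\lambda(t-t_0)/2}+\zeta.\tag{10}$$

By (8), $\|\partial_t\Delta_t\|_2\le\sqrt{I_t}+K\sqrt{\delta_t}$. We insert (10) and apply Grönwall's inequality backwards from $\delta_T=0$:
$$\sqrt{\delta_t}\le\sqrt{I_{t_0}}\int_t^Te^{3K(r-t)}e^{-\lambda(r-t_0)/2}\,\mathrm dr+\zeta\le\frac4\lambda\sqrt{I_{t_0}}\,e^{-\lambda(t-t_0)/2}+\zeta.\tag{11}$$
At $t=t_0$, inequalities (9) and (11) give $I_{t_0}\le(16K^2/\lambda^2)I_{t_0}+O(\Theta)$. So $I_{t_0}\lesssim\Theta$, and (11) gives $\delta_{t_0}\lesssim\Theta/\lambda^2=\Theta^3/h^2$.

Finally, (10) and (11) give $I_t\lesssim\Theta e^{-\lambda(t-t_0)}+\zeta$. Relative entropy dissipates at rate $I_t$, so
$$\mathsf{KL}(p_{t_0}\|p_{t_0}')=\mathsf{KL}(p_T\|p_T')+\int_{t_0}^TI_t\,\mathrm dt\lesssim\Theta/\lambda.$$
Here $\mathsf{KL}(p_T\|p_T')=\zeta$, because $\mathsf{TV}(p_T,p_T')=\zeta$ and $|\log(p_T/p_T')|\lesssim d+|y|^2$. Pinsker's inequality finishes the proof. $\square$

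### 3.4 Proof of the upper bounds in Theorem 1

We use the minimum distance method of Yatracos [Yat85]. Choose one representative in each cell. For each pair of representatives, choose a test function attaining their distance. This is an indicator for $\mathsf{TV}$, and a $1$-Lipschitz function vanishing at $0$ for $W_1$. Call this family $\mathcal F$.

Let $\mu_n$ be the empirical measure. Output the representative $\hat\mu$ that minimizes $\max_{f\in\mathcal F}|\hat\mu f-\mu_nf|$. If $\nu$ represents the cell of $\mu$, the triangle inequality gives
$$\mathrm{dist}(\hat\mu,\mu)\le3\,\mathrm{dist}(\nu,\mu)+2\max_{f\in\mathcal F}|\mu f-\mu_nf|.$$
By Assumption 2, the last term has expectation $O\big(\sqrt{d\log|\mathcal F|/n}\big)$. This is $\zeta$, since $h\ell=o(d^\alpha)$. Lemma 4 and the trivial bound $W_1\lesssim\sqrt d$ now give the upper bounds. $\square$

## 4 The components of the hard distributions

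From now on $L$ is an integer, and $t$ is the variance of the added noise, as in (4).

### 4.1 The amplifier

Let $\Lambda$ be a fixed positive power of $d$. Put $r=\Lambda^{K/2}$ and $B=\ell^3$. The following lemma is proved in Appendix A.

**Lemma 5.** *There is a dimension $m\le\Lambda^{C_K}$, where $C_K$ depends only on $K$, with the following property. On $\mathbb R^m$ there are a centred Gaussian density $\gamma^\circ$ with covariance at most $\Lambda\ell^2I$, smooth positive functions $(\pi_c)_{c\in\mathbb R}$ and a smooth function $Q$ such that:*

*(a) $\int\pi_c=1+\zeta$, and $\pi_c*\gamma_t=(1+\zeta)\,\gamma^\circ*\gamma_t$ pointwise for $t\ge\Lambda\ell^2$.*

*(b) For every $t\ge0$, the function $f(c,y)=\log(\pi_c*\gamma_t)(y)$ satisfies*
$$D^2f\le2\dot c^2+\frac L{1+t}|\dot y|^2,\qquad|\partial_cf|\le2B.$$
*Moreover, $\nabla^2\log\pi_c\succeq-2I$.*

*(c) $\|DQ\|\lesssim1$ and $\|D^2Q\|\le r^{-2}$. Uniformly for $|c|\le B/2$, the law of $Q/r$ under the normalized $\pi_c$ is within $o(1)$ of $\mathcal N(c,1)$ in $W_2$.*

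Thus a unit change in the input $c$ moves a Lipschitz statistic by $r$. Yet noise of variance $\Lambda\ell^2$ erases the input at every point.

### 4.2 The embedding

On the torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ define
$$\Phi(U)=\bigotimes_{i=1}^k2^{-1/2}(1,\cos U_i,\sin U_i)\in\mathbb R^{3^k}.$$
Then
$$\langle\Phi(U),\Phi(U')\rangle=\prod_i\cos^2\frac{U_i-U_i'}2\le e^{-\operatorname{dist}(U,U')^2/4}.\tag{12}$$
This kernel is the characteristic function of a vector $V$ with independent, symmetric, $\{0,\pm1\}$-valued coordinates of variance $\frac12$. For a unit vector $v$ we therefore have $|\partial_v^j\Phi|^2=\mathbb E\langle V,v\rangle^{2j}$. This equals $\frac12$ for $j=1$ and is $O(1)$ for $j\le4$.

Let $P$ be a $k'\times3^k$ matrix of independent standard Gaussians, where $k\le d$. Consider the process $\langle e,P\,\partial_v^j\Phi(U)\rangle$, indexed by $U$ and unit vectors $e,v$. For $j\le3$ it has bounded variance, and its canonical metric is at most a constant times the Euclidean metric. Dudley's inequality and Gaussian concentration show that, with probability at least $1-e^{-k}$,
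$$\|D^j(P\Phi)\|\le C\sqrt{k'+k\ell}\qquad(0\le j\le3).\tag{13}$$

We say that a map $F$ has *frequency $A$* if $\|D^jF\|\le A^j$ for $j=0,1,2$.

**Lemma 6.** *Let $d^\alpha\le k\le d$, $k'\ge k\ell^2$ and $g=P\Phi/\sqrt{k'}$. With probability $1-\zeta$, we have $\|D^jg\|\lesssim1$ for $j\le3$, and there are maps $\chi:\mathbb R^{k'}\to[0,1]$ and $\operatorname{dec}:\{\chi>0\}\to\mathbb R^k$ such that:*

*(a) If $F$ is a smooth map on $\mathbb R^k$ of frequency $A\ge1$, then its extension $\chi\cdot(F\circ\operatorname{dec})$ is smooth and has frequency $CA$.*

*(b) If $U\in\mathbb R^k$ satisfies $\|U\|_4=o(1)$ and $|y-g(U)|=o(1)$, then $\chi(y)=1$ and $|\operatorname{dec}y-U|=o(1)$.*

*Proof.* The derivative bounds are (13). Take nets of small constant mesh for the pairs $(U,v)$ and $(U,U')$. They have $e^{O(k\ell)}$ points. By the $\chi^2$ tail bound, $P/\sqrt{k'}$ preserves the norms of all the corresponding vectors $\partial_v\Phi(U)$ and $\Phi(U)-\Phi(U')$ within a factor $1\pm0.1$. With the derivative bounds, this gives
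$$|\partial_vg|\ge\tfrac12,\qquad|g(U)-g(U')|\gtrsim\min\{1,\operatorname{dist}(U,U')\}$$
everywhere. For nearby pairs the second bound follows from the first by Taylor's formula. For the other pairs it follows from the net and (12).

Let $y$ be within $2c_0$ of $g(\mathbb T^k)$, where $c_0$ is a small constant. All minimizers of $|g(U)-y|^2$ lie in one ball of radius $O(c_0)$, on which this function has Hessian at least $I/4$. So the minimizer is unique. Let $\operatorname{dec}y$ be its representative in $[-\pi,\pi)^k$.

Apply the implicit function theorem to $Dg(U)^\top(g(U)-y)=0$. It shows that the minimizer is a smooth torus-valued function of $y$ whose first two derivatives are $O(1)$. Set
$$\chi(y)=\chi_0\big(|y-g(\operatorname{dec}y)|^2/c_0^2\big)\,\chi_0\big(\|\operatorname{dec}y\|_4^4\big),$$
extended by zero. The second factor vanishes near the boundary of $[-\pi,\pi)^k$. The first two derivatives of $\|U\|_4^4$ are $O(1)$ where $\|U\|_4\le1$. Both claims follow. $\square$

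### 4.3 The carrier

**Lemma 7.** *Let $p\ge d^\alpha$ and $N=p\ell^{12}\le d$. There is a smooth map $G:\mathbb R^N\to\mathbb R^p$ with*
$$\|D^jG\|\lesssim\sqrt\ell\,N^{(1-j)/2}\qquad(j=0,1,2)$$
*such that the probability densities $\kappa_c=\gamma_{2\ell^2}\exp\big(\langle c,G\rangle-\Upsilon(c)\big)$ satisfy, for $|c|\le\frac12\ell^2\sqrt p$:*

*(a) $\kappa_c*\gamma_t=(1+\zeta)\gamma_{2\ell^2+t}$ pointwise for $t\ge2\ell^2$.*

*(b) $|\mathbb E_{\kappa_c}G-c|=\zeta$ and $\mathbb E_{\kappa_c}|G-c|^2\lesssim p$.*

*(c) For every unit vector $e$, the variable $\langle e,G\rangle$ is $\widetilde O(1)$-sub-Gaussian under $\kappa_c$. In particular, $\nabla^2\Upsilon(c)=\widetilde O(1)$ in operator norm.*

*Proof.* Let $G(x)=P\Phi(x/\sqrt N)$, where $P$ is a $p\times3^N$ Gaussian matrix. Let $\mathcal G$ be the convex set of matrices satisfying (13). It has probability at least $1-e^{-N}$, and on it $G$ has the stated derivative bounds. We claim that some $P\in\mathcal G$ satisfies
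$$f_{c,y}(P):=\log\big(e^{\langle c,G\rangle}*\gamma_{\ell^2}\big)(y)=\tfrac12|c|^2+\zeta\quad\text{for all }y\text{ and all }|c|\le\ell^2\sqrt p.\tag{14}$$

The proof is a high-temperature spin glass argument (see [Tal11]). Fix $c$ and $y$, and let $\langle\cdot\rangle$ denote the Gibbs average associated with (14). Then $|\nabla_Pf_{c,y}|^2=|c|^2O$, where $O$ is the overlap
$$O=\big\langle\Phi(X/\sqrt N)\cdot\Phi(X'/\sqrt N)\big\rangle$$
of two independent Gibbs samples.

Suppose first that $X,X'$ are drawn from $\mathcal N(y,\ell^2I)$. Except with probability $e^{-c_1N}$, a quarter of the coordinates of $(X-X')/\sqrt N$ have absolute value in $[\ell/\sqrt N,1]$. On that event the kernel (12) is at most $e^{-\ell^2/16}$. For $P\in\mathcal G$, the Gibbs density relative to this Gaussian is at most $\exp(2|c|\sup|G|)=e^{o(N)}$. Hence $O=\zeta$ on $\mathcal G$. Since $O\le1$ always, also $\mathbb EO=\zeta$.

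Gaussian integration by parts gives $\partial_s\mathbb Ef_{sc,y}=s|c|^2(1-\mathbb EO)$ for $0\le s\le1$, with $O$ taken at $sc$. So $\mathbb Ef_{c,y}=\frac12|c|^2+\zeta$. By the Gaussian Poincaré inequality, the variance of $f_{c,y}$ is $\zeta$.

On the convex set $\mathcal G$, the function $f_{c,y}$ is $\zeta$-Lipschitz. A $\zeta$-Lipschitz extension of it has median $\frac12|c|^2+\zeta$. By Gaussian concentration, (14) fails at $(c,y)$ only on a subset of $\mathcal G$ of probability at most $e^{-d^2}$. Since $G$ is periodic, a net of mesh $e^{-\ell^2}$ for $(c,y)$ has $e^{O(d\ell^2)}$ points. A union bound proves the claim.

Further convolution preserves (14), so it holds with any variance at least $\ell^2$. In particular $\Upsilon(c)=\frac12|c|^2+\zeta$. For $t\ge2\ell^2$, the posteriors of $\gamma_{2\ell^2}$ are Gaussians of variance at least $\ell^2$. This gives (a).

Convexity of $\Upsilon$ gives $|\nabla\Upsilon(c)-c|=\zeta$. Also $\log\mathbb E_{\kappa_c}e^{\pm\langle e,G-c\rangle}=\frac12+\zeta$ for unit $e$. This gives (b).

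Finally, $\|D^2\langle c,G\rangle\|\lesssim\ell^{-7/2}$, so $\kappa_c$ is $\frac1{4\ell^2}$-strongly log-concave. Since $G$ is $\widetilde O(1)$-Lipschitz, this gives (c). $\square$

## 5 The lower bound

### 5.1 The construction

Fix $0<\tau<\min\{1-\alpha,\ 1/K\}$ and a large constant integer $J$. Set
$$\Lambda=d^{\tau/J},\qquad\Omega=e^{\sqrt\ell},\qquad\beta=r/\Omega^2,\qquad k=\lceil d^\alpha\rceil\ell.$$
The number $\Omega$ is $d^{o(1)}$ but exceeds every fixed power of $\ell$. In this section $\Theta=\beta^{2J}=d^{K\tau+o(1)}$. The dimensions and wavelengths are
$$k_j=\lceil\max\{k,\beta^{2(j-1)}\}\rceil\,\ell^{2(j-1)},\qquad\rho_j=\Omega\sqrt{k_{j+1}},\qquad p=k_{J+1},\qquad N=p\ell^{12}.$$
The noise scales are
$$t_j=\Omega(\Lambda\Omega)^{J-j},\quad s_j=t_j\Lambda\ell^2\quad(1\le j\le J),\qquad s_{J+1}=2\ell^2.$$

For $1\le j\le J$, these choices give
$$s_{j+1}=o(t_j),\qquad\rho_j=o\big(r\sqrt{k_j}\big),\qquad\rho_j\ge\beta^j.\tag{15}$$
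Also $k_jt_j\le d^{\max\{\alpha+\tau,\,K\tau\}+o(1)}$, and this exponent is less than $1$. We choose $J$ so large that
$$\sum_{j\le J}k_jms_j+N\ell^2=o(d),\qquad r\le k^{1/5}.\tag{16}$$

For $1\le j\le J$, let $g_j:\mathbb T^{k_j}\to\mathbb R^{k_{j+1}}$ be an embedding from Lemma 6. Put $c_j(a)=\ell\sqrt{k_{j+1}}\,g_j(a/\rho_j)$ and $c_0=0$. Then
$$\|Dc_j\|\lesssim\ell/\Omega,\qquad\sqrt{k_{j+1}}\,\|D^2c_j\|\lesssim\ell/\Omega^2.\tag{17}$$

**The distribution.** Given a map $b:\mathbb R^N\to\mathbb R^p$, generate the following variables.

1. For $j=1,\dots,J$ in order, and independently for $i\le k_j$, draw $\xi_{j,i}\sim\pi_c$ with $c=c_{j-1}(a_{j-1})_i$. Then draw $a_{j,i}\sim\mathsf T_{rB}(\cdot\mid Q(\xi_{j,i}))$. Let $X_j=\sqrt{t_j}\,(\xi_{j,i})_i$.
2. Draw $Y\sim\kappa_{c_J(a_J)}$.
3. Draw $Z\sim\kappa_{b(Y)}$.

Formally, the joint density is the normalized product of these kernels. The normalizing constant is $1+\zeta$ and does not depend on $b$.

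The variables $a_j$ are hidden. Our distribution is the law of $(X_1,\dots,X_J,Y,Z)$, padded to dimension $d$ with independent standard Gaussians. There is room for this by (16).

We choose $g_1,\dots,g_J$ in order. For a fixed $a$, the coordinates of $c_j(a)$ are $\mathcal N(0,\ell^2)$ over the randomness of $g_j$. By Fubini's theorem, we may therefore require that $\|c_j(a_j)\|_\infty\le B/2$ with probability $1-o(1)$.

**The unknown parameter.** Let $P$ be a $p\times3^k$ matrix, and let $F_0=P\Phi/(C_0\sqrt p)$. We call $P$ *good* if $F_0$ has frequency $1$. By (13), for a large constant $C_0$, a Gaussian $P$ is good with probability $1-\zeta$.

Set $F_1(a)=F_0(a/r)$. For $1\le j\le J$, let $\bar F_j$ be the extension of $U\mapsto F_j(\rho_jU)$ given by Lemma 6 for $g_j$. For $j<J$, set
$$F_{j+1}(a)=\bar F_j\Big(\frac a{r\ell\sqrt{k_{j+1}}}\Big).$$
Finally, define
$$b_P(y)=\sqrt\delta\,\bar F_J\Big(\frac{G(y)}{\ell\sqrt p}\Big),\qquad\delta=\frac{\Theta^2}{p\,\Omega^6},$$
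and let $\mu_P$ be the resulting distribution.

For good $P$, the map $F_j$ has frequency $\beta^{-j}$. This is clear for $j=1$. If it holds for $j$, then (15) and Lemma 6 show that $\bar F_j$ has frequency $C\rho_j\beta^{-j}$. So $F_{j+1}$ has frequency $C\Omega\beta^{-j}/(r\ell)\le\beta^{-j-1}$. In the same way,
$$b_P/\sqrt\delta\ \text{ has frequency }\ \varpi=\widetilde O\big(\Omega/\sqrt\Theta\big).\tag{18}$$
Since $p\ge\Theta$, we have $\delta\le\Theta/\Omega^6\le p/\Omega^6$. Hence Lemma 7 applies to both $Y$ and $Z$.

### 5.2 The verification of the assumptions

**Lemma 8.** *If $P$ is good, then $\mu_P\in\mathcal C$.*

*Proof.* Write $\mu=\mu_P$.

*The individual factors.* Apart from Gaussian terms, the last two kernels contribute
$$W=\langle c_J(a_J),G(Y)\rangle-\Upsilon(c_J(a_J))+\langle b_P(Y),G(Z)\rangle-\Upsilon(b_P(Y))$$
to the joint log-density. We bound its Hessian with Lemma 7, (17) and (18).

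- The term $\langle c_J,D^2G(Y)\rangle$ is $O(\ell^{-9/2})$.
- The terms containing a derivative in $a_J$ are $\widetilde O(1/\Omega)$.
- The remaining terms are $\widetilde O\big(\sqrt{N\delta}\,\varpi^2+\delta\varpi^2+\sqrt\delta\,\varpi+\sqrt{\delta/N}\big)=\widetilde O(1/\Omega)$.

Thus
$$\|D^2W\|\le\ell^{-4}.\tag{19}$$

Let $\mathsf K_j(\cdot\mid a_{j-1})$ be the kernel of $X_j$. By Lemma 5(b), (17) and the chain rule, for all $t\ge0$,
$$D^2\log(\mathsf K_j*\gamma_t)(y_j\mid a_{j-1})\le o(1)|\dot a_{j-1}|^2+\frac L{t_j+t}|\dot y_j|^2.\tag{20}$$
By (6) and Lemma 5(c), the Hessian of the log-density of $a_j$ given $X_j$ is at most
$$\frac C{t_j}|\dot X_j|^2-\frac12|\dot a_j|^2.\tag{21}$$

*The upper bound in (4).* Fix $t>0$. Let $j\in\{0,\dots,J+1\}$ be the largest index with $t<2s_j$, where $s_0=\infty$. We will use the elementary inequality
$$\epsilon|\dot x|^2-\frac1t|\dot y-\dot x|^2\le2\epsilon|\dot y|^2\qquad\text{when }\epsilon t\le\tfrac12.\tag{22}$$

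Suppose first that $j\le J$. Let $\mu^{(j)}$ be obtained by replacing $X_{j+1},\dots,X_J,Y,Z$ by their independent reference Gaussians. We have $t/2\ge s_{j+1}$. Applying Lemmas 7(a) and 5(a) backwards from the end of the chain gives
$$\mu*\gamma_{t/2}=(1+\zeta)\,\mu^{(j)}*\gamma_{t/2}.\tag{23}$$

If $j=0$, then $\mu^{(0)}$ is Gaussian. So (5) bounds the Hessian in (4) by $\zeta/t$, which suffices.

If $1\le j\le J$, write $\mu^{(j)}*\gamma_t$ as an integral over $(X_i,a_i)_{i<j}$. Apply (20) at time $0$ to the blocks $i<j$ and at time $t$ to block $j$, and add (21) for $i<j$. Every $|\dot a_i|^2$ receives a negative coefficient. Each block $i<j$ contributes at most
$$\frac C{t_i}|\dot X_i|^2-\frac1t|\dot y_i-\dot X_i|^2.$$
By (15) we have $t+2=o(t_i)$, so (22) bounds this by $|\dot y_i|^2/(t+2)$. Prékopa's theorem now gives
$$\nabla^2\log(\mu^{(j)}*\gamma_t)\preceq\frac L{t+2}I.$$
Passing to $\mu$ through (23) and (5) costs $\zeta/t$. Since $1\le t\le d^{O(1)}$, the result is at most $L/(t+1)$.

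If $j=J+1$, then $t<4\ell^2$. Treat all the blocks $X_i$ as above, and apply (19) and (22) to $(Y,Z)$. The coefficient of $|\dot a_J|^2$ stays negative. Prékopa's theorem gives the bound $1/(t+2)$ directly.

*The lower bound in (4).* Fix the hidden variables. By Lemma 5, (6) and (19), the log-density has Hessian at least $-I$ in the observed variables. Therefore $\mu/\gamma_1$ is log-convex. The function $(\mu*\gamma_t)/\gamma_{1+t}$ is an average of compositions of $\mu/\gamma_1$ with affine maps, so it is log-convex too. This gives the lower bound $-I/(1+t)$. Both bounds in (4) extend to $t=0$ by taking limits.

*Assumption 2.* Given its input, $X_j+\mathcal N(0,s_jI)$ has density $1+\zeta$ times a centred Gaussian density. By (16), the covariance of this Gaussian has trace $o(d)$. By Jensen's inequality, the conditional expectation of $\exp(|X_j|^2/(Md))$ is uniformly $1+o(1)$. The same holds for $Y$ and $Z$. The padding contributes a factor at most $e^{1/M}+o(1)$, so the product is less than $e$. $\square$

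### 5.3 The information in the samples

Unfolding the definition of $b_P$ gives
$$b_P(y)=\sqrt\delta\,\chi(y)\,F_0(U(y)).\tag{24}$$
Here $\chi$ is a product of cutoffs and $U$ is a composition of decoding maps. Neither depends on $P$, and neither does the law of $Y$.

**Lemma 9.** *There is an event $\mathcal A$ of probability $1-o(1)$ on which $\chi(Y)=1$, and such that*
$$\Sigma=\mathbb E\big[\mathbf 1_{\mathcal A}\,\Phi(U(Y))\Phi(U(Y))^\top\big]$$
*satisfies $\|\Sigma\|_F\le e^{-c_2k}$ for a constant $c_2>0$.*

*Proof.* A sample of $\mathsf T_R(\cdot\mid c)$ is within $O(1)$, in $L^2$, of the point of $[-R,R]$ nearest to $c$. By Lemma 5(c), we can therefore couple the chain with standard Gaussian vectors $V_j$ so that, with probability $1-o(1)$,
$$|a_j/r-c_{j-1}(a_{j-1})-V_j|=o\big(\sqrt{k_j}\big),\qquad|V_j|\le2\sqrt{k_j}\qquad(1\le j\le J).$$
By Lemma 7(b), we also have $|G(Y)-c_J(a_J)|=o(\ell\sqrt p)$ with probability $1-o(1)$. Let $\mathcal A$ be the intersection of these events. By (16), $\|a_j/\rho_j\|_4\le rBk_j^{-1/4}=o(1)$.

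We show by backward induction that, on $\mathcal A$, the argument passed to $\bar F_j$ is within $o(1)$ of $g_j(a_j/\rho_j)$. This holds for $j=J$. If it holds for $j$, Lemma 6(b) shows that the cutoff equals $1$, and that the argument passed to $F_j$ is within $\rho_j$ of $a_j$. Since $\rho_j=o(r\sqrt{k_j})$, the claim follows for $j-1$.

At the end of the induction we get $\chi(Y)=1$ and $|U(Y)-V_1|=o(\sqrt k)$. Two independent copies of $V_1$ are at torus distance $\gtrsim\sqrt k$, except with probability exponentially small in $k$. Now $\|\Sigma\|_F^2$ is the expectation of the squared kernel (12) over two independent copies, restricted to $\mathcal A$ for both. The lemma follows. $\square$

### 5.4 Proof of the lower bounds in Theorem 1

Let $P$ be Gaussian. Draw $n$ independent copies of all the variables except $Z$. Let $\mathcal D$ consist of these copies and the values $P\Phi(U(Y_i))$, for those $i$ with $\chi(Y_i)>0$. By (24), when $P$ is good, $n$ samples from $\mu_P$ can be generated from $\mathcal D$ without further access to $P$.

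Let $P'$ be a conditionally independent copy of $P$ given $\mathcal D$. The triangle inequality gives
$$2\,\mathcal R_{\mathrm{dist}}(n)\ge\mathbb E\big[\mathbf 1_{\{P,P'\text{ good}\}}\,\mathrm{dist}(\mu_P,\mu_{P'})\big].\tag{25}$$

Let $\mathsf H$ be the orthogonal projection onto the span of the vectors $\Phi(U(Y_i))$. For a fresh $Y$, Lemma 9 gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}|\mathsf H\Phi(U(Y))|^2\big]=\mathbb E\operatorname{tr}(\mathsf H\Sigma)\le ne^{-c_2k}=o(1).$$
Given $\mathcal D$ and $Y$, the vector $(P-P')\Phi(U(Y))$ is a centred Gaussian with covariance $2(1-|\mathsf H\Phi(U(Y))|^2)I$. Put $e=(b_P-b_{P'})/\sqrt\delta$. It follows that, with probability $1-o(1)$ over $(P,P')$, both matrices are good and
$$\Pr_Y\big[|e(Y)|\ge1/C_0\big]=1-o(1).$$
Fix such a pair. The distributions $\mu_P$ and $\mu_{P'}$ differ only in the conditional law of $Z$.

**Wasserstein distance.** Use the test function $f=\langle e(Y),G(Z)\rangle$. By Lemma 7(b),
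$$\mu_Pf-\mu_{P'}f=\sqrt\delta\,\mathbb E|e(Y)|^2+\zeta\gtrsim\sqrt\delta.$$
By (18), the Lipschitz constant of $f$ is $\widetilde O(\varpi\sqrt N+1)=d^{o(1)}\sqrt{p/\Theta}$. Since $p=d^{\max\{\alpha,K\tau\}+o(1)}$, inequality (25) yields
$$\mathcal R_{W_1}(n)^2\ge d^{-o(1)}\,\Theta^3/p^2=d^{\min\{K\tau,\ 3K\tau-2\alpha\}-o(1)}.$$

**Total variation.** Fix $Y$ with $|e(Y)|\ge1/C_0$, and consider the statistic $\langle e/|e|,G(Z)\rangle$. Its means under the two laws differ by some $D\gtrsim\sqrt\delta$. By Lemma 7(c), we can clip it to an interval of length $D+\widetilde O(1)$ while changing each mean by $\zeta$. The conditional total variation distance is thus at least $(D-\zeta)/(D+\widetilde O(1))$. So
$$\mathcal R_{\mathsf{TV}}(n)\ge\Big(\frac12-o(1)\Big)\frac{\sqrt\delta}{\sqrt\delta+\widetilde O(1)},\qquad\delta=d^{\min\{K\tau,\ 2K\tau-\alpha\}+o(1)}.$$

Finally, let $K\tau$ increase to $\min\{\theta,1\}$. The two displays give the exponents in Theorem 1. If $2\theta>\alpha$, then for a suitable $\tau$ the number $\delta$ grows as a positive power of $d$. In that case $\mathcal R_{\mathsf{TV}}(n)\ge\frac12-o(1)$. $\square$

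## References

- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.
- [BW09] R. Baraniuk, M. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 2009.
- [CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.
- [CGMV26] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.
- [CL24] F. Cole, Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. arXiv:2402.08082.
- [CLL23] H. Chen, H. Lee, J. Lu. Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions. ICML, 2023.
- [FP67] C. Foias, G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.
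- [HLSZ25] Y. He, Z. Lei, J. Shao, C. Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.
- [HZ25] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. COLT, 2025.
- [HZD+24] X. Huang, D. Zou, H. Dong, Y.-A. Ma, T. Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. COLT, 2024.
- [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- [KP23] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.
- [LDS26] *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425.
- [MS88] J. Mallet-Paret, G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.*, 1988.
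- [OAS23] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- [Pre73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- [Sha49] C. E. Shannon. Communication in the presence of noise. *Proc. IRE*, 1949.
- [Tal11] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I.* Springer, 2011.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [WWY24] A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. COLT, 2024.
- [Yat85] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. The construction of the amplifier

We prove Lemma 5. Put $w^2=\Lambda\ell^2$ and $\omega^2=1/(2K\Lambda)$.

We use small parameters $\nu,\ \eta,\ 1/b_0,\ 1/n_0,\ 1/n_1$, chosen in this order. The first is a sufficiently high power of $1/\Lambda$, and each later one is a sufficiently high power of its predecessor. The exponents depend only on $K$. We write $\approx$ and $\lessapprox$ for relations that hold up to an additive error $\Lambda^{-10K}$ because of these choices.

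### A.1 One site

A *site* is a point $\xi=(x,z)\in\mathbb R^K\times\mathbb R$, with reference law $\mathcal N(0,I)\otimes\mathcal N(0,w^2)$. Let $\mathsf s(x)=\sin(\nu x)/\nu$, a bounded substitute for $x$, and define
$$\varphi(\xi)=\mathsf s(x_1)\cdots\mathsf s(x_{K-1})\big(\mathsf s(x_K)+\Lambda^{-1/2}\big)\sqrt2\sin(\omega z).$$

Suppose the site is observed as $(y_x,y_z)$ after adding noise of variance $t$, and put $u=1+t$. The posterior under the reference law is $\mathcal N(\bar\xi,\Sigma_t)$, where
$$\bar\xi=\Big(\frac{y_x}u,\ \frac{w^2y_z}{w^2+t}\Big),\qquad\Sigma_t=\frac tuI\oplus t_w,\qquad t_w=\frac{tw^2}{w^2+t}.$$
Let $\varphi_t(\bar\xi)$ be the posterior mean of $\varphi$. Define the diagonal matrix
$$\mathsf D=Ku\,I\oplus\frac{(w^2+t)^2}{uw^4}.$$
Its last entry is at least $\max\{1/u,\ 1/w^2\}$. It is chosen so that
$$\dot{\bar\xi}^{\top}\mathsf D\,\dot{\bar\xi}=\frac Ku|\dot y_x|^2+\frac1u\dot y_z^2.\tag{26}$$
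We write $|e|_*^2=e^\top\mathsf D^{-1}e$, summing over sites when there are several.

Let $\mathsf m_t$ be the law under which $x\sim\mathcal N(0,I/u)$ and $z$ is uniform modulo $2\pi/\omega$. Then $\mathsf m_t*\mathcal N(0,\Sigma_t)=\mathsf m_0$. Put $\iota=u^{-K}e^{-\omega^2t_w}$. Replacing $\mathsf s(x)$ by $x$ costs $O(\nu^2)$, and gives
$$\mathsf m_t(\varphi_t^2)\approx\iota\Big(1+\frac u\Lambda\Big),\qquad\mathsf m_t(|\nabla_x\varphi_t|^2)\approx u\iota\Big(K+(K-1)\frac u\Lambda\Big),\qquad\mathsf m_t(|\partial_z\varphi_t|^2)=\omega^2\,\mathsf m_t(\varphi_t^2).$$
Consequently
$$\mathsf m_t(|\nabla\varphi_t|_*^2)-\mathsf m_t(\varphi_t^2)\lessapprox\frac{\iota u}{2K\Lambda}\Big(\frac u\Lambda-1\Big)\le\frac1{4r^2}.\tag{27}$$
For the last step, note that the middle expression is non-positive when $u\le\Lambda$. When $u>\Lambda$, it is at most $u^{2-K}/(2K\Lambda^2)\le\Lambda^{-K}/4$, because $K\ge2$.

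### A.2 From typical observations to all observations

Inequality (27) is an average over typical observations. To obtain a bound for all observations, we combine $n_0$ sites and switch them off when their empirical distribution is atypical.

For $\kappa\in\nu\{-2,\dots,2\}^K\times\omega\{-2,\dots,2\}$, let
$$e_\kappa=\frac1{n_0}\sum_ie^{\mathrm i\langle\kappa,\xi_i\rangle}-\widehat{\mathsf m}_0(\kappa).$$
Let $H=\sum_\kappa|e_\kappa|^2$, and let $H_0(x)$ be the part of this sum with $\kappa_z=0$. Define
$$\chi=\chi_0(H/\eta^2),\qquad Q_0=n_0^{-1/2}\sum_i\varphi(\xi_i),\qquad q=\chi\cdot b_0\tanh(Q_0/b_0).$$

Write $\mathbb E_z$ for the average over independent uniform $z_i$. Shifting every $z_i$ by $\pi/\omega$ preserves $H$ and negates $Q_0$. So $\mathbb E_zq=0$.

Let $v(x)=\mathbb E_zq^2$. We have $\mathbb E_z(H-H_0)=O(1/n_0)$. Under $\mathbb E_z$, the variable $Q_0$ is a normalized sum of independent, centred, bounded terms. Its variance is $\mathsf m_0(\varphi^2)+O(\eta\nu^{-2K})$ whenever $H_0\le\eta^2$. Since $b_0$ is much larger than $\sup|\varphi|$, it follows that
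$$v(x)\approx\chi_0(H_0/\eta^2)^2\,\mathsf m_0(\varphi^2)\ge\chi^2\,\mathsf m_0(\varphi^2).\tag{28}$$

**Claim.** *For every $t\ge0$ and every $\bar\xi_1,\dots,\bar\xi_{n_0}$, the product measure $\bigotimes_i\mathcal N(\bar\xi_i,\Sigma_t)$ satisfies*
$$\operatorname{Var}q-\mathbb Ev+|\mathbb E\nabla q|_*^2\le\frac1{3r^2}.\tag{29}$$

*Proof.* The function $\chi$ is $O(1/(\eta\sqrt{n_0}))$-Lipschitz. So it is essentially equal to its mean $\bar\chi$, by the Gaussian Poincaré inequality. Since $\tanh$ is $1$-Lipschitz,
$$\operatorname{Var}q\lessapprox\bar\chi^2\operatorname{Var}Q_0.$$

By independence of the sites, the covariance matrix of $\nabla Q_0$ has norm at most $\|D\varphi\|^2/n_0$. Hence $\nabla Q_0$ is essentially uncorrelated with the bounded scalar $\chi\tanh'(Q_0/b_0)$. This gives
$$|\mathbb E\nabla q|_*^2\lessapprox\bar\chi^2|\mathbb E\nabla Q_0|_*^2.$$
Together with (28), these estimates bound the left side of (29), up to our additive errors, by
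$$\bar\chi^2\Big[\frac1{n_0}\sum_i\Big(\mathbb E\varphi(\xi_i)^2-\varphi_t(\bar\xi_i)^2+|\nabla\varphi_t(\bar\xi_i)|_*^2\Big)-\mathsf m_0(\varphi^2)\Big].\tag{30}$$
If $\bar\chi<\eta$, this is $\approx0$.

Otherwise $H\le\eta^2$ with probability at least $\eta$. Each $e_\kappa$ has variance at most $1/n_0$, so $|\mathbb Ee_\kappa|\le2\eta$. In particular, the first and last terms in (30) cancel up to our additive error. Moreover,
$$\mathbb Ee_\kappa=e^{-\kappa^\top\Sigma_t\kappa/2}\,\bar e_\kappa,\qquad\bar e_\kappa=\frac1{n_0}\sum_ie^{\mathrm i\langle\kappa,\bar\xi_i\rangle}-\widehat{\mathsf m}_t(\kappa).$$
The exponential factor is at least $\frac12e^{-2\omega^2t_w}$. Since $|\bar e_\kappa|\le2$, we get $e^{-\omega^2t_w}|\bar e_\kappa|\le\sqrt{8\eta}$.

The functions $\varphi_t^2$ and $|\nabla\varphi_t|_*^2$ are trigonometric polynomials with frequencies in our list. Their coefficients are at most $\nu^{-O(1)}e^{-\omega^2t_w}$. Their empirical averages in (30) may therefore be replaced by their $\mathsf m_t$-averages. The claim follows from (27). $\square$

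At $t=0$ the product measure is a point mass and $\mathsf D\preceq KI$. So (29) also gives $\|Dq\|\lesssim1$.

### A.3 Proof of Lemma 5

Take $n_1$ groups $\xi^{(1)},\dots,\xi^{(n_1)}$ of $n_0$ sites each. The total dimension is $m=(K+1)n_0n_1$. Let $\gamma^\circ$ be the product of the reference laws, and define
$$R_\epsilon=\frac{e^{\epsilon q}}{\mathbb E_ze^{\epsilon q}},\qquad\pi_c=\gamma^\circ\int\prod_{j=1}^{n_1}R_{ra/\sqrt{n_1}}(\xi^{(j)})\,\mathsf T_B(a\mid c)\,\mathrm da,\qquad Q=n_1^{-1/2}\sum_jq(\xi^{(j)}).$$

*(a)* For $t\ge w^2$ we have $\omega^2t_w\ge\ell^2/(4K)$. By Poisson summation, each posterior $z$-coordinate is uniform modulo $2\pi/\omega$ up to a factor $1+\zeta$. The same holds under $\gamma^\circ$. There are polynomially many coordinates, and $R_\epsilon$ is positive with $\mathbb E_zR_\epsilon=1$ for every $x$. This proves (a).

*(b)* Let $\Xi(\epsilon,\bar\xi)$ be the logarithm of the posterior mean of $R_\epsilon$ in one group. At $\epsilon=0$,
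$$\partial_\epsilon^2\Xi=\operatorname{Var}q-\mathbb Ev,\qquad\partial_\epsilon\nabla\Xi=\mathbb E\nabla q,\qquad\nabla^2\Xi=0.$$
For $|\epsilon|\le1/b_0$, the third derivatives of $\Xi$ are bounded by a polynomial in $n_0$, uniformly in $t$ and $\bar\xi$. We only use $|\epsilon|\le rB/\sqrt{n_1}$, so the Hessian there is $\approx$ its value at $\epsilon=0$. Completing the square with (29), and using $\mathsf D\succeq w^{-2}I$ to absorb the errors, gives
$$D^2\Xi\le\frac{\dot\epsilon^2}{2r^2}+\dot{\bar\xi}^{\top}\mathsf D\,\dot{\bar\xi}.$$

Sum this over the groups, with $\dot\epsilon=r\dot a/\sqrt{n_1}$. By (26), the total is at most
$$\tfrac12\dot a^2+\frac Ku|\dot y_x|^2+\frac1u|\dot y_z|^2.$$
The factor $\gamma^\circ*\gamma_t$ contributes at most $-|\dot y_x|^2/u$. By (6), the factor $\mathsf T_B$ contributes at most $2\dot c^2-\frac12\dot a^2$. The sum is at most $2\dot c^2+\frac Lu|\dot y|^2$. Prékopa's theorem in the variable $a$ proves the first bound in (b).

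The derivative $\partial_cf$ is an average of $\partial_c\log\mathsf T_B$, so it is at most $2B$ in absolute value. For fixed $a$, the integrand of $\pi_c$ has log-Hessian at least $-2I$, and this bound survives integration.

*(c)* We have $\|DQ\|\le\|Dq\|\lesssim1$ and $\|D^2Q\|\le\|D^2q\|/\sqrt{n_1}\le r^{-2}$.

Given $a$, the groups are independent. Under $\gamma^\circ$ we have $\mathbb EH_0=O(1/n_0)$, so (28) gives $\mathbb Ev\approx1+1/\Lambda$. With $\epsilon=ra/\sqrt{n_1}$, each $q(\xi^{(j)})$ has mean $\epsilon\,\mathbb Ev+O(\epsilon^2b_0^3)+\zeta$ and variance $O(1)$. Therefore
$$\mathbb E(Q/r-a)^2\lesssim B^2/\Lambda^2+1/r^2=o(1).$$
For $|c|\le B/2$, the law of $a$ is within $\zeta$ of $\mathcal N(c,1)$ in $W_2$. This proves (c). $\square$
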